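# On the Optimal Error Probability of Streaming Codes in Erasure Channels with Rare Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error probabilities in the Gilbert-Elliott packet erasure channel (G-EPEC) have been computed for particular streaming codes, notably Random Linear Streaming Codes (RLSCs). We determine the performance of the *best* code in two regimes in which the probability $p$ of starting a burst tends to zero. The converses cover nonlinear and time-varying codes with any alphabet and memory. Let $R$ be the rate, $\Delta$ the delay, $b$ the random burst length, and $\epsilon$ the erasure probability outside bursts.

(i) Fix $R$, $\Delta$ and a finite-mean law of $b$. Suppose $\epsilon^{M+1}\ll p\ll\epsilon^M$ for an integer $1\le M\le(1-R)(\Delta+1)$, the second condition being dropped when $M=1$. The optimal symbol error probability is $p\,\mathbb E\{(b-B)^+\}+o(p)$, where $B=\min\{\Delta,(\Delta+1-M)(1-R)/R\}$. The same holds for whole packets when $B$ is an integer. One non-systematic code is optimal for all burst laws. In the G-EPEC with $R>1/2$ and integer $B$, no systematic code is asymptotically optimal.

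(ii) In the G-EPEC, fix $R$, the mean burst length $1/r$ and $0<\epsilon<1-R$, and let $\ln\Delta\ll\ln(1/p)\ll\Delta$. The optimal error probability is $p^{\beta+o(1)}$ times that of the best RLSC. The power $\beta$ is explicit, and it is positive exactly when $\epsilon<(1-R)(1-r)$.

## I. Introduction

Interactive services must deliver each packet before a deadline that often leaves no time for retransmission. Streaming codes address this by encoding causally and recovering each packet within a fixed delay. Since real links lose packets both in bursts and in isolation, these codes are usually evaluated in the Gilbert-Elliott channel. Their theory has developed around two channel models.

The first is the *sliding window packet erasure channel* (SWPEC), in which each window contains either one burst of length at most $B$ or at most $M$ arbitrary erasures. Martinian and Sundberg [3] solved the burst-only case. Badr et al. [4] proved the general rate bound, which was attained by Fong et al. [5] and by Krishnan and Kumar [6]. This model is a substitute for the stochastic one. The authors of [5] name the tradeoff between rate, delay and error probability in a stochastic channel as the ideal goal, and remark that it seems intractable.

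The second model is the *stochastic channel* itself. Su et al. [2] found the exact error probability of large-field RLSCs under i.i.d. erasures, and Vajha et al. [7] bounded the performance of SWPEC codes in the G-EPEC. Huang et al. [1] extended [2] to Gilbert-Elliott channels. They also observed that systematic encoding can create errors, and that in simulations either RLSCs or SWPEC codes can win, depending on $\epsilon$. They asked for better codes whose performance can be analyzed. All these analyses concern specified codes. For memoryless channels, converses appear in [8], [10], [11].

In this paper, we optimize over all codes when bursts are rare. Our contributions are the following.

- **The exact error floor at a fixed delay (Theorem 1).** Let $p\to0$ with $\epsilon^{M+1}\ll p\ll\epsilon^M$ and $1\le M\le(1-R)(\Delta+1)$. We find the optimal symbol error probability, including its leading constant, for every burst law with finite mean. At the SWPEC capacities we obtain the same formula for whole packets. The optimal code loses only $b-B$ packets from a burst of any length $b>B$, whereas the usual encoder of the same block code can lose all $b$.

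- **The price of systematic encoding (Theorem 2).** In that regime, for the G-EPEC with $R>1/2$ and integer $B$, systematic codes are strictly suboptimal whatever their memory. We compute their exact penalty for a family of parameters.

- **The optimal gain over RLSCs at long delays (Theorem 3).** For the G-EPEC with fixed $r$ and $\epsilon$, and with $\ln\Delta\ll\ln(1/p)\ll\Delta$, the best code improves on RLSCs by the factor $p^{\beta+o(1)}$. The power $\beta$ vanishes exactly when $\epsilon\ge(1-R)(1-r)$. When $\beta>0$, the gain is attained by an explicit combination of Reed-Solomon codes.

Several ingredients come from earlier work. Our converses quantify the periodic-pattern argument of [3], [4]. A probabilistic bound of this kind was given for time-invariant codes under i.i.d. erasures in [8], and revealing past messages before changing measure is standard [10]. Our first code applies the minimal-span generator matrices of trellis theory [13] to the block codes of [5]. Its loss profile in the special case $M=B$ can already be obtained from RLSCs of memory $B$, by [2, Proposition 3]. Partial recovery of other patterns was studied in [12]. Our second code combines intra-session coding [9] with the delayed superposition of [3], [4].

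Section II gives the model. Sections III and IV treat fixed and long delays. Section V evaluates the formulas, and Section VI concludes.

*Notations:* Intervals are sets of integers, and $x^+=\max\{x,0\}$. In an erasure word, 1 is an erasure and 0 a reception, and $1^j$ denotes $j$ consecutive erasures. $W[u,v)$ is the number of received slots in $[u,v)$. We write $n=\Delta+1$, with $\Delta\ge1$. A *window* consists of $n$ consecutive slots.

## II. System Model and Definitions

**Encoder:** Fix a rational $R\in(0,1)$. In slot $t\ge1$, a packet $\mathbf s(t)$ of $K$ symbols arrives. All source symbols are independent and uniform on a finite alphabet. The encoder sends a packet $\mathbf x(t)$ of $N$ symbols from that alphabet, which is an arbitrary function of $\mathbf s(1),\dots,\mathbf s(t)$. We require $K/N\ge R$. There is no feedback. The code is *systematic* if $\mathbf x(t)=(\mathbf s(t),\mathbf q(t))$ for some parity part $\mathbf q(t)$.

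**Channel:** The channel is stationary, is independent of the source, and alternates between good periods and bursts. In a good slot the packet is erased independently with probability $\epsilon$. After each good slot a burst starts with probability $p$. A burst erases all its packets and is followed by a good slot.

Burst lengths are independent copies of a positive integer variable $b$ with finite mean $\bar b$. A slot is good with probability $\pi_G=1/(1+p\bar b)$, and $\pi_B=1-\pi_G$. The G-EPEC is the case $\Pr(b=j)=r(1-r)^{j-1}$, with $0<r<1$.

**Decodability:** For linear codes, the following definition agrees with that of [1], [2].

**Definition 1.** A symbol of $\mathbf s(t)$ is *$\Delta$-decodable* if it has the same value in all source sequences consistent with the packets received by slot $t+\Delta$. The packet $\mathbf s(t)$ is $\Delta$-decodable if all its symbols are.

The *slot error probability* is
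$$p_e=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(\mathbf s(t)\text{ is not }\Delta\text{-decodable}).$$
The *symbol error probability* $p_s\le p_e$ is defined in the same way, using the expected fraction of undecodable symbols in $\mathbf s(t)$. Let $P_e^*$ and $P_s^*$ be their infima over all codes, alphabets and packet sizes. Let $P_s^{sys}$ be the infimum of $p_s$ over systematic codes.

**RLSCs:** An RLSC has $K/N=R$ and memory $\alpha\le\infty$. Each coded symbol in slot $t$ is an independent random linear combination of the source symbols of slots $[t-\alpha,t]$. In a systematic RLSC this applies only to the parity symbols. As in [1], the field size tends to infinity before $T$ does. Let $P_e^{RLSC}$ be the infimum of $p_e$ over both types and all $\alpha$. Restarting a large-field RLSC after a long horizon shows that $P_e^*\le P_e^{RLSC}$.

## III. The Optimal Error Probability at a Fixed Delay

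### A. Preliminaries

The first lemma reduces a converse for arbitrary codes to linear inequalities.

**Lemma 1.** For every code there is a function $h:\{0,1\}^n\to[0,1]$ with the following properties.

**(a)** $p_s\ge\sum_{\mathbf e}\Pr(\mathbf e)h(\mathbf e)$, where $\Pr(\mathbf e)$ is the probability that a given window has erasure word $\mathbf e$.

**(b)** If an erasure sequence has period $L$ and $m$ receptions per period, its $L$ successive windows satisfy
$$\sum_{i=1}^Lh(\mathbf e^{(i)})\ge L-m/R.\tag{1}$$

The second lemma restates the block codes behind the SWPEC capacity.

**Lemma 2** ([5, Lemmas 2–4]). Let $1\le M\le B\le\Delta$ be integers and $k=n-M$. Over every sufficiently large finite field there is a linear $[k+B,k]$ code, systematic in positions $[0,k-1]$, with the following property for each $i\in[0,k-1]$. Suppose a codeword $\mathbf c$ vanishes before position $i$, and its nonzero positions in $[i,i+\Delta]$ either number at most $M$ or lie within $B$ consecutive positions. Then $c_i=0$.

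The third lemma contains all that we need about RLSCs.

**Lemma 3.** **(a)** If $W[t,t+m)<Rm$ for every $m\in[1,n]$, then a large-field RLSC of either type and any memory fails to decode $\mathbf s(t)$.

**(b)** If the non-systematic RLSC with $\alpha=\infty$ fails to decode $\mathbf s(t)$, then $W[t+n-m,t+n)<Rm$ for some $m\ge n$.

Lemmas 1 and 3 are proved in Appendix A.

### B. Codes That Lose Only the Excess of a Long Burst

We keep the codewords of Lemma 2 and change the map from source symbols to codewords.

**Proposition 1.** Let $1\le M\le B\le\Delta$ be integers and $k=n-M$. There is a linear time-invariant code of rate $k/(k+B)$ and memory $B$ in which $\mathbf s(t)$ is $\Delta$-decodable whenever one of the following holds:

**(a)** all slots in $[t+B,t+\Delta]$ are received;

**(b)** all slots in $[t-\Delta,t]$ are received;

**(c)** at most $M$ slots in $[t-\Delta,t+\Delta]$ are erased.

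In particular, an isolated burst of length $j$ causes the loss of at most its first $(j-B)^+$ packets, and of no others.

*Proof:* The code of Lemma 2 has $B$ parity checks. Hence, for each $i\in[0,k-1]$, it contains a nonzero codeword $\mathbf g_i$ supported on $[i,i+B]$. The first nonzero position of any nonzero codeword is below $k$, so by Lemma 2 no such codeword fits within $B$ consecutive positions. Thus $g_{i,i}\ne0$. Define
$$x_j(t)=\sum_{i=0}^{k-1}g_{i,j}\,s_i(t-j+i),\qquad j\in[0,k+B-1],$$
with zero source symbols before slot 1. Since $g_{i,j}=0$ unless $0\le j-i\le B$, this encoder is causal with memory $B$.

Fix $t$ and $i$. The diagonal $(x_j(t-i+j))_j$ is the codeword $\mathbf c=\sum_lu_l\mathbf g_l$, where $u_l=s_l(t-i+l)$. By linearity, it suffices to prove $u_i=0$ when $\mathbf c$ vanishes at all received positions up to $i+\Delta$.

In case (a), put $\mathbf c'=\sum_{l\ge i}u_l\mathbf g_l$. The rows with $l<i$ end before position $i+B$, so $\mathbf c'$ agrees with $\mathbf c$ from that position onward. Therefore $\mathbf c'$ vanishes before $i$ and on $[i+B,i+\Delta]$. Lemma 2 gives $u_ig_{i,i}=c_i'=0$.

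In cases (b) and (c), suppose that the least $l$ with $u_l\ne0$ satisfies $l\le i$. Then $l$ is the first nonzero position of $\mathbf c$. In case (b) this position is received, a contradiction. In case (c), $\mathbf c$ has at most $M$ nonzero positions in $[l,l+\Delta]$, contradicting Lemma 2. ∎

Case (a) places no condition on the past. For this reason the lost beginning of a burst does not obstruct recovery of its end.

**Example 1.** Take $(\Delta,B,M)=(5,3,2)$. On the left is the generator matrix over $GF(41)$ from [5, Example 3], which is also simulated in [1]. On the right are the rows $\mathbf g_i$ of the same code:
$$\begin{bmatrix}1&0&0&0&1&2&0\\0&1&0&0&0&1&3\\0&0&1&0&0&2&1\\0&0&0&1&1&1&1\end{bmatrix},\qquad\begin{bmatrix}5&3&-4&-5&0&0&0\\0&1&2&-5&-5&0&0\\0&0&1&-1&-1&1&0\\0&0&0&1&1&1&1\end{bmatrix}.$$
The support of $\mathbf g_0$ is exactly the four systematic positions. So the left encoder loses every packet of any burst of length $j\ge4$, while the right encoder loses $j-3$. In the G-EPEC, the expected loss per isolated burst falls by the factor $1+3r$.

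### C. Characterization of the Optimal Error Probability

Fix an integer $M$ with $1\le M\le(1-R)n$, and put
$$k=n-M,\qquad B=\min\Big\{\Delta,\ \frac{k(1-R)}R\Big\},\qquad\Phi=p\,\mathbb E\{(b-B)^+\}.\tag{2}$$
Then $M\le B\le\Delta$, but $B$ need not be an integer.

**Proposition 2.** Let $\kappa=\pi_G(1-p)^{2\Delta}(1-\epsilon)^{2\Delta}$. Let $\theta=0$ if $M=1$. If $M\ge2$, assume $\epsilon>0$ and let $\theta=p\epsilon^{-M}$. Then
$$\frac{\kappa\Phi}{1+\theta}\le P_s^*\le\Phi+2np(\bar b+2n)(p+\epsilon)+\binom{2n}{M+1}\epsilon^{M+1}.\tag{3}$$
The upper bound is met by a code that depends only on $(R,\Delta,M)$. If $B$ is an integer, (3) also holds for $P_e^*$.

The proof is in Appendix B. For the lower bound, we repeat a burst periodically with gaps of $k$ slots. Each resulting window either looks like a window of an isolated burst or has only $M$ erasures. Windows of the second kind are too probable for a good code to fail on them, so the loss forced by (1) must fall on the burst.

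Taking limits in (3) gives our first main result.

**Theorem 1.** Fix $R$, $\Delta$, a finite-mean burst law, and an integer $1\le M\le(1-R)(\Delta+1)$. Let $p\to0$ with $\epsilon^{M+1}=o(p)$ and, if $M\ge2$, with $p=o(\epsilon^M)$. Then
$$P_s^*=p\,\mathbb E\{(b-B)^+\}+o(p),$$
where $B$ is given by (2). One linear time-invariant code attains this for all burst laws. If $B$ is an integer, the same holds for $P_e^*$, and in the G-EPEC
$$P_e^*\sim P_s^*\sim\frac pr(1-r)^B.$$

**Remark 1.** Suppose $(1-R)n\ge1$. The theorem covers $\epsilon=0$. It also covers every scaling $\epsilon=p^x$ with $x>1/(\lfloor(1-R)n\rfloor+1)$, except the finitely many with $1/x\in\{2,3,\dots\}$. Integer values of $B$ include all SWPEC capacities $R=k/(k+B)$.

**Remark 2.** By Lemma 3(a), an RLSC loses $\mathbf s(t)$ whenever more than $(1-R)n$ consecutive slots starting at $t$ are erased. In the G-EPEC this gives
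$$P_e^{RLSC}\ge\pi_B(1-r)^{\lfloor(1-R)n\rfloor}.\tag{4}$$
Thus, in Theorem 1 with integer $B$, RLSCs are asymptotically worse than the optimum by a factor of at least $(1-r)^{\lfloor(1-R)n\rfloor-B}$. For fixed $R$ and $M$, this factor grows exponentially in $\Delta$.

### D. The Price of Systematic Encoding

The comparison in [1] is between two kinds of RLSC with the same memory. The next theorem compares all systematic codes with all codes.

**Theorem 2.** Consider the G-EPEC under the assumptions of Theorem 1, with $R>1/2$ and integer $B$.

**(a)** $\liminf P_s^{sys}/P_e^*>1$. Hence systematic codes are asymptotically suboptimal for both error measures.

**(b)** Suppose also that $M=1$, that $B$ divides $\Delta$, and that $2r-1\ge r(1-r)^B$. The last condition holds whenever $r\ge5/8$. Then
$$\frac{P_s^{sys}}{P_s^*}\longrightarrow1+\frac{2R-1}R\big(1-(1-r)^B\big).$$

The proof is in Appendix C. If a systematic code always recovered the last packet of a long burst, the source could be decoded backwards from the parities and a short final segment. Above rate $1/2$ there are too few parities for this.

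## IV. The Optimal Error Probability at a Long Delay

### A. Preliminaries

We now consider the G-EPEC with fixed $R$, $r$ and $0<\epsilon<1-R$. Every long window then contains many isolated erasures. Put $A=\ln(1/p)$ and assume
$$p\to0,\qquad A=o(n),\qquad\ln n=o(A).\tag{5}$$
Under (5), powers of $n$ are $p^{o(1)}$, and $e^{-\Omega(n)}$ is smaller than every power of $p$. Define
$$\varphi=\max\Big\{1-r,\frac\epsilon{1-R}\Big\},\quad c=1-\frac\epsilon\varphi,\quad\lambda=\ln\frac{1-\epsilon}{\varphi-\epsilon},\quad\beta=1-\frac Rc,\quad Z=(\varphi e^{\lambda R})^n.$$
Then $R\le c<1-\epsilon$ and $\lambda>0$. The number $D=-\ln(\varphi e^{\lambda c})$ is the binary divergence of $c$ from $1-\epsilon$. Hence $D>0$ and $\varphi e^{\lambda R}<1$. Let $\nu=1$ if $\beta>0$, and $\nu=0$ otherwise.

For a sequence $\sigma$ of channel states, let $Q_\sigma$ be the law under which burst slots are erased and good slots are received independently with probability $c$.

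**Lemma 4.** Let $\sigma$ cover $m$ consecutive slots and meet $j$ bursts. Let $\mathbf e$ be an erasure word with $W$ receptions, and put $C_0=1/(r(1-r))$. Then
$$\Pr(\sigma,\mathbf e)\le(C_0p)^j\varphi^me^{\lambda W}Q_\sigma(\mathbf e).\tag{6}$$
Under (5), the reverse inequality holds up to a positive constant factor if $m=n$ and either $j=0$, or $j\le2$ and $\beta>0$. Moreover, on $m$ consecutive slots and for every real $x$,
$$\Pr(\text{at least }j\text{ bursts},\ W\le x)\le\big(C_0p(m+1)^2\big)^je^{(m+1)\sqrt{C_0p}}\,\varphi^me^{\lambda x}.\tag{7}$$

### B. The RLSC Benchmark and a Converse

**Proposition 3.** Under (5), $P_e^{RLSC}=p^{\nu+o(1)}Z$.

**Proposition 4.** Under (5), $P_s^*\ge p^{\nu+\beta+o(1)}Z$.

Lemma 4 and both propositions are proved in Appendix D. The converse uses a period slightly longer than a window. A window then either misses some receptions or meets two bursts, and we choose the period to balance these two costs.

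### C. A Matching Construction

Assume $\beta>0$. Fix a small rational $\eta\in(0,1)$ and a rational $c_1\in[c-2\eta,c-\eta]$ such that
$$c_1>0,\qquad1-R/c_1>\beta/2,\qquad D-3\lambda\eta\ge6\eta^2.\tag{8}$$
Put
$$d=\lceil A/\lambda\rceil,\qquad\ell=\lceil A/\eta^2\rceil,\qquad y=\lfloor\beta n/2\rfloor,\qquad\mu=d+3\ell,$$
$$\rho=\frac d{\eta c_1y},\qquad w=Rn+\frac{Rd}{c_1}+\rho\mu.$$

Sizes below are measured in a unit containing enough field symbols to make all of them integral. All component codes are Reed-Solomon codes. Split $\mathbf s(t)$ into $\mathbf u(t)$ of size $w$ and $\mathbf v(t)$ of size $\rho(Rn-\mu)$. In each layer, piece $i\ge0$ of packet $t$ is sent in slot $t+i$.

1. **Main layer.** Encode $\mathbf u(t)$ into $n$ pieces of size 1 and an additional part $\mathbf f(t)$ of size $d$. Thus $w$ pieces determine $\mathbf u(t)$, and so do $w-d$ pieces together with $\mathbf f(t)$.

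2. **Short layer.** Encode $\mathbf f(t)$ into $\ell$ pieces of size $d/(c_1\ell)$, so that any $c_1\ell$ or more of them determine it. Let $\mathbf a(\tau)$ be the content of this layer in slot $\tau$. Its size is $d/c_1$.

3. **Auxiliary layer.** Encode $\mathbf v(t)$ into $n$ pieces of size $\rho$. In slot $\tau$, select a fixed fraction $\eta$ of each of the $y$ pieces with index $i\ge n-y$. The selected symbols have total size $\eta\rho y=d/c_1$. Add $\mathbf a(\tau-n+\ell)$ to them.

A coded packet has size $n+d/c_1+\rho n$, and the choice of $w$ makes the rate exactly $R$.

The part $\mathbf f(t)$ is sent at both ends of its window, but only its first copy occupies space of its own. In the dominant erasure patterns, a burst that destroys the first copy ends early enough for the auxiliary packets covering the second copy to be decoded and subtracted.

**Proposition 5.** Under (5), this code satisfies $p_e\le p^{2-R/c_1+o(1)}Z$.

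The proof is in Appendix E. As $\eta\to0$, the exponent tends to $1+\beta$. When $\beta=0$, we use $P_e^*\le P_e^{RLSC}$ instead. Propositions 3–5 therefore give the following theorem.

**Theorem 3.** In the G-EPEC, fix $R$, $r$ and $0<\epsilon<1-R$. Let $p\to0$ with $\ln\Delta=o(\ln(1/p))$ and $\ln(1/p)=o(\Delta)$. Then both $P_e^*$ and $P_s^*$ equal $p^{\nu+\beta+o(1)}Z$. In particular,
$$\frac{P_e^*}{P_e^{RLSC}}=p^{\beta+o(1)},\qquad\beta=\begin{cases}\dfrac{(1-R)(1-r)-\epsilon}{1-r-\epsilon},&\epsilon<(1-R)(1-r),\\[2mm]0,&\text{otherwise.}\end{cases}$$

**Remark 3.** In the simulations of [1], one family of structured codes loses its advantage over RLSCs as $\epsilon$ grows. Theorem 3 shows that in regime (5) this happens to every code. Once $\epsilon\ge(1-R)(1-r)$, no design gains a positive power of $p$.

## V. Numerical Results

The table uses the four settings of [1], with $p=10^{-4}$ and $r=0.4$. Its entries are rounded evaluations of our formulas, not simulations. The leading term $\Phi$ omits the corrections in (3), which depend on $\epsilon$.

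| $(K,N,\Delta)$ | $(M,B)$ | Leading term $\Phi$ | RLSC lower bound (4) |
|---|---|---|---|
| $(3,6,4)$ | $(2,3)$ | $5.4\times10^{-5}$ | $9.0\times10^{-5}$ |
| $(4,7,5)$ | $(2,3)$ | $5.4\times10^{-5}$ | $9.0\times10^{-5}$ |
| $(4,10,7)$ | $(4,6)$ | $1.2\times10^{-5}$ | $3.2\times10^{-5}$ |
| $(6,10,7)$ | $(2,4)$ | $3.2\times10^{-5}$ | $5.4\times10^{-5}$ |

For $R=1/2$ and $r=0.4$, the threshold in Theorem 3 is $\epsilon=0.3$. At $\epsilon=0.05$, the power is $\beta=5/11$.

## VI. Conclusion

We determined the optimal error probability of streaming codes in two rare-burst regimes. At a fixed delay, under the scalings of Theorem 1, the exact leading term is attained by re-encoding SWPEC codes with minimal-span generator matrices. At the long delays in (5), the best gain over RLSCs is an explicit power of $p$.

Our results do not give the exact constant at the boundary scalings $p\asymp\epsilon^{M+1}$, when isolated erasures dominate, or for slot errors with non-integer $B$. They also leave open the exact gain when the delay is polynomial in $1/p$ or longer.

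## Appendix A: Proofs of Lemmas 1 and 3

Throughout the appendices, entropies are normalized so that $H(\mathbf s(t))=1$. Then $H(\mathbf x(t))\le1/R$.

*Proof of Lemma 1:* For $\mathbf e=(e_0,\dots,e_\Delta)$, put
$$h_t(\mathbf e)=H\big(\mathbf s(t)\,\big|\,\mathbf s(1),\dots,\mathbf s(t-1),\{\mathbf x(t+i):e_i=0\}\big).$$
Let $h$ be a subsequential limit of $T^{-1}\sum_{t\le T}h_t$.

Fix an erasure sequence, and let $\mathbf e_t$ be its window starting at $t$. Given the packets received by slot $t+\Delta$, every decodable symbol of $\mathbf s(t)$ is constant. The conditional entropy of $\mathbf s(t)$ is therefore at most its expected fraction of undecodable symbols. This entropy is at least $h_t(\mathbf e_t)$, because packets sent before $t$ are functions of the earlier source packets. Averaging over the channel and over $t$ proves (a).

Let $\mathbf Y$ consist of the packets received by slot $T+\Delta$. The chain rule gives
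$$T\le H(\mathbf Y)+H(\mathbf s(1),\dots,\mathbf s(T)\mid\mathbf Y)\le\frac{W[1,T+n)}R+\sum_{t=1}^Th_t(\mathbf e_t).$$
Sum this over the $L$ shifts of the periodic sequence. The reception counts add up to $m(T+\Delta)$. Dividing by $T$ and taking the limit proves (b). ∎

*Proof of Lemma 3:* For (a), reveal all source packets before $t$. In the systematic case, also substitute the received source packets into the parities. Slot $t$ is erased by assumption. For either type, the unknown symbols in $[t,t+m)$ outnumber the equations received there by $Km-NW[t,t+m)>0$.

Order the unknowns by time. Each equation involves an interval of unknowns, with generic coefficients. Suppose the first unknown is determined by slot $t+\Delta$. Its unit vector then forms a minimal dependent set with some set $\mathcal S$ of equations.

The rank of a generic matrix is the size of a maximum matching in its support. By Hall's theorem, this minimal dependent set of $|\mathcal S|+1$ rows involves at most $|\mathcal S|$ unknowns. Minimality also implies that the rows cannot be split into two groups with disjoint supports. So they involve every unknown from slot $t$ through the last slot of $\mathcal S$. This contradicts the count above.

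For (b), [2, Proposition 3] states that $\mathbf s(t)$ is decoded if the information debt is zero at some slot of $[t,t+\Delta]$. For $\alpha=\infty$, the debt is a queue with $K$ arrivals per slot and $N$ services per received slot. Upon failure, take the interval from just after its last zero through slot $t+\Delta$. ∎

## Appendix B: Proof of Proposition 2

### A. Lower Bound

Consider the erasure sequence with a single run $1^j$ and no other erasures. Let $\Lambda(j)$ be the sum of $h$ over the $j+\Delta$ windows that meet this run.

A burst of length $j$ at a specified position, with $\Delta$ received good slots on each side, has probability at least $\kappa p\Pr(b=j)$. These events are disjoint for different lengths and positions that meet a given window. Lemma 1(a) gives
$$p_s\ge\kappa p\sum_j\Pr(b=j)\Lambda(j).\tag{9}$$

Put $\chi=\sum_{i=1}^{M-1}h(1^i0^k1^{M-i})$, which is zero for $M=1$. Each word in this sum has probability at least $\kappa\epsilon^M$. Hence
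$$\kappa p\chi\le\theta p_s.\tag{10}$$

For $j\ge M$, apply (1) to the period $1^j0^k$. A window starting at one of the last $M-1$ erasures of a run is a word in the sum defining $\chi$. Every other window meets exactly one run, and these windows correspond to distinct terms of $\Lambda(j)$. Thus
$$\Lambda(j)+\chi\ge j+k-k/R=j-k(1-R)/R.$$
Applying (1) to the all-erasure sequence gives $h(1^n)=1$, so also $\Lambda(j)\ge j-\Delta$. Since $B\ge M$, we conclude that
$$\Lambda(j)\ge(j-B)^+-\chi\qquad\text{for all }j\ge1.\tag{11}$$
Inequalities (9)–(11) give $p_s\ge\kappa\Phi-\theta p_s$, as required.

### B. Upper Bound

Let $B$ be an integer, and use the code of Proposition 1. The interval $[t-\Delta,t+\Delta]$ meets a burst with probability at most $\pi_B+2\Delta p\le p(\bar b+2n)$. We exclude three events in this interval.

- It meets two bursts. This has probability at most $p(\bar b+2n)\cdot2np$.
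- It meets a burst and contains an erased good slot. This has probability at most $p(\bar b+2n)\cdot2n\epsilon$.
- It contains $M+1$ erased good slots. This has probability at most $\binom{2n}{M+1}\epsilon^{M+1}$.

Otherwise, either Proposition 1(c) applies or all erasures in the interval belong to one burst. In the latter case, conditions (a) and (b) both fail only if that burst contains $[t,t+B]$. This has probability $\pi_Gp\,\mathbb E\{(b-B)^+\}\le\Phi$. The bound follows for $p_e$, and hence for $p_s$.

If $B$ is not an integer, it is still rational. Run copies of the codes for $\lfloor B\rfloor$ and $\lceil B\rceil$ in parallel over one field, in proportions with mean parameter $B$. Each copy carries $k$ source symbols per slot, so the rate is $k/(k+B)=R$ and $p_s$ is the average over the copies. Since $\mathbb E\{(b-x)^+\}$ is affine in $x$ between consecutive integers, the same bound holds. ∎

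## Appendix C: Proof of Theorem 2

Put $z=1-r$ and $\gamma=(1-R)/R<1$. A systematic code satisfies $H(\mathbf q(t))\le\gamma$. For $i,j\ge0$, define
$$\psi_t(i,j)=H\big(\mathbf s(t)\,\big|\,\{\mathbf x(\tau):\tau\le t+\Delta,\ \tau\notin[t-i,t+j]\}\big).$$
Refine the subsequence in Lemma 1 so that all the countably many time averages used below converge. Let $\psi(i,j)$ be the limiting average of $\psi_t(i,j)$. It is nondecreasing in both arguments. Write $f_i=\psi(i,0)$ and $g_j=\psi(0,j)$.

Given that slot $t$ is in a burst, this burst is $[t-I,t+J]$, where $I,J$ are independent and $\Pr(I=i)=\Pr(J=i)=rz^i$. The argument of Lemma 1(a) gives
$$p_s\ge\pi_B\,\mathbb E\{\psi(I,J)\}.\tag{12}$$
By Theorem 1, $P_e^*\sim P_s^*\sim\pi_Bz^B$.

### A. Part (a)

We may assume $p_s=O(p)$, so $\chi=o(1)$ by (10). For a systematic code, $h$ vanishes on windows that start with a reception. Hence $\Lambda(m)=\sum_{j<m}g_j$, and (11) yields
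$$\sum_{j\ge B}(1-g_j)\le\sum_{j<B}g_j+\chi.$$
It follows that
$$\mathbb E\{g_J\}-z^B=\sum_{j<B}rz^jg_j-\sum_{j\ge B}rz^j(1-g_j)\ge r(1-z^B)g_0-\chi.\tag{13}$$

Next, reveal all source packets outside $[u,u+m)$ and all parities in $[u,u+m+\Delta)$. The remaining entropy is at least $m-\gamma(m+\Delta)$. Expand it by the chain rule in decreasing time order. The term for $\mathbf s(u+i)$ is at most $\psi_{u+i}(i,0)$. Averaging over $u$ gives
$$\sum_{i<m}f_i\ge(1-\gamma)m-\gamma\Delta.$$
Take $m=\lceil2\gamma\Delta/(1-\gamma)\rceil$. By monotonicity, $f_m\ge(1-\gamma)/2$.

We always have $\psi(I,J)\ge g_J$. On the event $\{I\ge m,J=0\}$ we also have $\psi(I,J)\ge f_m$. With (13), this gives
$$\mathbb E\{\psi(I,J)\}\ge\mathbb E\{g_J\}+rz^m(f_m-g_0)^+\ge z^B+r\min\{1-z^B,z^m\}\frac{1-\gamma}2-\chi.$$
The middle term on the right is a positive constant independent of the code. Now (12) proves (a).

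### B. Part (b)

Here $B=\gamma\Delta$. Let $E_u(j)$ be the entropy of the source packets in $[u,u+j)$, given all earlier source packets and the coded packets in $[u+j,u+j+\Delta)$. Only the parities in the latter interval can reduce this entropy, so $E_u(j)\ge j-B$.

Revealing $\mathbf s(u)$, or revealing $\mathbf x(u+j)$, gives respectively
$$E_u(j+1)\le\psi_u(0,j)+E_{u+1}(j),\qquad E_u(j+1)\le\psi_{u+j}(j,0)+\gamma+E_u(j).$$
Put $d_j=\min\{g_j,f_j+\gamma\}\in[0,1]$. Averaging over $u$ and telescoping gives $\sum_{j<m}d_j\ge m-B$ for every $m$. Therefore
$$\sum_{j\ge B}(1-d_j)\le\sum_{j<B}d_j.\tag{14}$$

Bound $\psi(I,J)$ below by $d_I-\gamma$ on $\{I\ge B,J<B\}$, and by $d_J$ elsewhere. The expectation of this bound is affine in the $d_j$. The coefficient of $d_j$ is $rz^j(1-z^B)$ for $j<B$, and $rz^j(2-z^B)$ for $j\ge B$.

The assumption $2r-1\ge rz^B$ says that every coefficient of the first kind is at least every coefficient of the second. By (14), the minimum occurs at $d_j=0$ for $j<B$ and $d_j=1$ for $j\ge B$. Thus
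$$\mathbb E\{\psi(I,J)\}\ge z^B+(1-\gamma)z^B(1-z^B).\tag{15}$$

For achievability, take $K=\Delta/B=1/\gamma$ and the single parity $q(t)=\sum_{i=1}^Ks_i(t-iB)$. It corrects one erasure within delay $\Delta$. Under an isolated burst, an erased $s_i(t)$ is lost exactly when $J\ge B$, or when $i<K$ and $I\ge B$. This gives the value in (15). The events excluded in Appendix B contribute $o(p)$. ∎

## Appendix D: Proofs of Lemma 4 and Propositions 3 and 4

### A. Lemma 4

Suppose $\sigma$ has $a$ burst slots. Since $\pi_B\le p/r$, we have $\Pr(\sigma)\le(C_0p)^j(1-r)^a$. The identities $\epsilon=\varphi(1-c)$ and $1-\epsilon=\varphi e^\lambda c$ give
$$\Pr(\mathbf e\mid\sigma)=\varphi^{m-a}e^{\lambda W}Q_\sigma(\mathbf e).$$
As $1-r\le\varphi$, this proves (6).

For $m=n$ and $j\le2$, we have $\Pr(\sigma)=\Theta(p^j(1-r)^a)$, because $(1-p)^n\to1$. The reverse inequality follows, since either $a=0$, or $\beta>0$ and hence $\varphi=1-r$.

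Finally, there are $\binom{m+1}{2i}$ state sequences with $i$ bursts. Summing (6) and using $\sum_{i\ge j}x^{2i}/(2i)!\le x^{2j}e^x$ for $x\ge0$ proves (7). ∎

### B. Proposition 3

For the upper bound, use Lemma 3(b). Apply (6) and Hoeffding's inequality to intervals without a burst, and (7) to the others. This gives
$$P_e^{RLSC}\le\sum_{m\ge n}(\varphi e^{\lambda R})^m\Big[e^{-2(c-R)^2m}+C_0p(m+1)^2e^{(m+1)\sqrt{C_0p}}\Big]\le p^{\nu+o(1)}Z.$$

For the lower bound, put $m=\lfloor Rn\rfloor-1$. Let $g=\lceil m/c\rceil$ if $\beta>0$, and $g=n$ otherwise. Consider a window with $n-g$ burst slots followed by $g$ good slots, exactly $m$ of which are received. Since $m=cg+O(1)$, this count has $Q_\sigma$-probability $\Omega(n^{-1/2})$.

Every word on the good slots has a cyclic shift in which all prefixes have reception density at most $m/g$: start just after a maximum of the centered partial sums. Words with this property therefore have $Q_\sigma$-probability $\Omega(n^{-3/2})$. For such a word, the first $v\le n$ slots of the window contain at most
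$$(v-n+g)^+\,m/g\le vm/n<Rv$$
receptions. Lemma 3(a) and the reverse of (6) give $P_e^{RLSC}=\Omega(n^{-3/2}p^\nu Z)$. ∎

### C. Proposition 4

Suppose $\beta>0$, and put
$$\delta=\lfloor A/(\lambda c)\rfloor,\qquad L=n+\delta,\qquad m=\lfloor RL\rfloor-1,\qquad g=\lceil m/c\rceil.$$
Both $g$ and $L-g$ exceed $\delta$ for small $p$.

Let $Q$ be the law of a word $\xi$ of length $g$ with independent receptions of probability $c$. Let $\mathcal T$ be the set of words with exactly $m$ receptions in which any $\delta$ consecutive positions contain at most $c\delta+\sqrt{\delta\ln n}$ receptions. Stirling's formula and Hoeffding's inequality give
$$Q(\mathcal T)\ge\Omega(n^{-1/2})-Ln^{-2}=\Omega(n^{-1/2}).$$

For $\xi\in\mathcal T$, repeat the word $1^{L-g}\xi$, treating its first part as a burst and its second part as good slots. By (1), its windows satisfy
$$\sum_{i=1}^Lh(\mathbf e^{(i)}(\xi))\ge1.\tag{16}$$

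Each window omits a cyclic interval of $\delta$ positions of the period. If this interval lies in the burst, the window meets at most two bursts and has $m$ receptions. Otherwise it meets one burst and has at least $m-c\delta-\sqrt{\delta\ln n}$ receptions.

Now $e^{-\lambda c\delta}\ge p$ and $\sqrt{\delta\ln n}=o(A)$. Also $\varphi^ne^{\lambda m}=\Theta(p^{-R/c}Z)$, and $2-R/c=1+\beta$. In both cases, the reverse of (6) gives
$$\Pr(\mathbf e^{(i)}(\xi))\ge p^{1+\beta+o(1)}Z\,Q_{\sigma_i}(\mathbf e^{(i)}(\xi)),$$
uniformly in $i$ and $\xi\in\mathcal T$, where $\sigma_i$ is the state sequence of window $i$. Under $Q$, that window has law $Q_{\sigma_i}$. Lemma 1(a) therefore yields
$$p_s\ge p^{1+\beta+o(1)}Z\sum_{\xi\in\mathcal T}Q(\xi)\,h(\mathbf e^{(i)}(\xi)).$$
Sum over $i$ and use (16). Since $Q(\mathcal T)/L=p^{o(1)}$, the claim follows.

If $\beta=0$, take $L=g=n$ and all words with $m=\lfloor Rn\rfloor-1$ receptions. There is no burst, and the same argument gives $p_s=\Omega(n^{-3/2}Z)$. ∎

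## Appendix E: Proof of Proposition 5

Shift time so that the packet to be decoded is $\mathbf s(0)$. Packets preceding the start of transmission are known zeros. Write $W=W[0,n)$ and $Y=\varphi^ne^{\lambda w}$. Since $\rho\mu=O(A^2/n)=o(A)$,
$$Y=p^{-R/c_1+o(1)}Z.$$
It suffices to bound the failure probability by $p^{2+o(1)}Y$.

### A. Interference from the Past

Call slot $t$ *weak* if $W[t,t+\ell)<c_1\ell$. If $t$ is not weak, the short layer determines $\mathbf f(t)$. Let $J$ be the largest size of a set of weak slots in $(-n,-\ell]$ with pairwise distances at least $\ell$. It depends only on slots before 0.

The vector added to the auxiliary layer in slot $\tau$ depends only on $\mathbf f(t)$ for $t\in(\tau-n,\tau-n+\ell]$. Every weak slot in $(-n,-\ell]$ is at distance less than $\ell$ from a member of a largest set as above. Hence the added vector is known, and can be subtracted, in all but at most $3\ell J$ slots of $[0,n-2\ell)$. In each exceptional slot, at most a fraction $\eta$ of any auxiliary piece is unusable.

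For $t\in(-\ell,y)$, the packet $\mathbf v(t)$ has a piece in every slot of $[t^+,n-2\ell)$. It is therefore determined by slot $n-1$ whenever
$$W[t^+,n)-2\ell-3\eta\ell J\ge Rn-\mu.\tag{17}$$
Since $w\ge Rn$, both $\mathbf u(0)$ and $\mathbf v(0)$ are decoded if $W\ge w+3\eta\ell J$.

By (7), a given slot is weak with probability at most $2e^{-D\ell}$ for small $p$. By the Markov property, conditioning on earlier slots multiplies the probability of an event by at most $1/\min\{\pi_G,\pi_B\}\le2/p$. Apply this successively to $j$ disjoint weak intervals and then to $[0,n)$. Using (7) and (8),
$$\Pr(J=j,\ W<w+3\eta\ell j)\le\Big(\frac{4n}pe^{-D\ell}\Big)^j\frac4p\,Ye^{3\lambda\eta\ell j}\le\frac{4Y}p(4np^5)^j.$$
The sum over $j\ge1$ is $O(np^4Y)$.

### B. The Decoding Window

It remains to treat $J=0$ and $W<w$. We exclude four events in $[0,n)$, each intersected with $\{W<w\}$.

1. The window meets at least two bursts. By (7), this has probability $O(p^2n^4Y)$.
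2. It meets no burst. Since $w/n\to R<c$, (6) and Hoeffding's inequality give the bound $e^{-\Omega(n)}Y$.
3. It meets one burst and $W<w-d$. Since $e^{-\lambda d}\le p$, (7) gives $O(p^2n^2Y)$.
4. It meets one burst, and some $\ell$ consecutive good slots contain fewer than $c_1\ell$ receptions. For each state sequence $\sigma$, the latter event has $Q_\sigma$-probability at most $ne^{-2\eta^2\ell}\le np^2$. Thus (6) gives $O(p^3n^3Y)$.

All four bounds are at most $p^{2+o(1)}Y$. We show that decoding succeeds outside these events.

We now have exactly one burst and $w-d\le W<w$. Condition (17) holds for $\mathbf v(0)$. To decode $\mathbf u(0)$, it suffices to find $\mathbf f(0)$. If the burst misses $[0,\ell)$, then slot 0 is not weak, and we are done.

Otherwise the burst begins before slot $\ell$. Let $a$ be the first slot after it. Fewer than $\ell$ slots of $[0,a)$ are received, so $n-a\ge w-d-\ell>\ell$. All slots of $[a,n)$ are good. Since event 4 is excluded,
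$$c_1(n-a-\ell)\le W<w=Rn+o(n).$$
By (8), this forces $a>y$ for small $p$. Consequently, for every $t\in(-\ell,y)$,
$$W[t^+,n)-2\ell\ge W-3\ell\ge Rn-\mu.$$
By (17), all these packets $\mathbf v(t)$ are decoded.

In a slot $\tau\in[n-\ell,n)$, the added vector covers only pieces of packets $\mathbf v(t)$ with $t\in[\tau-n+1,\tau-n+y]\subset(-\ell,y)$. If slot $\tau$ is received, subtracting these pieces reveals $\mathbf a(\tau-n+\ell)$, which contains piece $\tau-n+\ell$ of $\mathbf f(0)$. The last $\ell$ slots are good, so at least $c_1\ell$ of them are received. This determines $\mathbf f(0)$, and hence $\mathbf u(0)$. ∎

## References

[1] K. Huang, W. Guan, X. Wang, J. Zhang, and K. Cai, "On the analysis of random linear streaming codes in stochastic channels," arXiv:2509.01894, 2025.

[2] P.-W. Su, Y.-C. Huang, S.-C. Lin, I-H. Wang, and C.-C. Wang, "Random linear streaming codes in the finite memory length and decoding deadline regime—Part I: Exact analysis," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

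[3] E. Martinian and C.-E. W. Sundberg, "Burst erasure correction codes with low decoding delay," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2494–2502, 2004.

[4] A. Badr, P. Patil, A. Khisti, W.-T. Tan, and J. Apostolopoulos, "Layered constructions for low-delay streaming codes," *IEEE Trans. Inf. Theory*, vol. 63, no. 1, pp. 111–141, 2017.

[5] S. L. Fong, A. Khisti, B. Li, W.-T. Tan, X. Zhu, and J. Apostolopoulos, "Optimal streaming codes for channels with burst and arbitrary erasures," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, pp. 4274–4292, 2019. Numbering follows arXiv:1801.04241.

[6] M. N. Krishnan and P. V. Kumar, "Rate-optimal streaming codes for channels with burst and isolated erasures," in *Proc. IEEE ISIT*, 2018, pp. 1809–1813.

[7] M. Vajha, V. Ramkumar, M. Jhamtani, and P. V. Kumar, "On the performance analysis of streaming codes over the Gilbert-Elliott channel," arXiv:2005.06921, 2020.

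[8] D. Leong, A. Qureshi, and T. Ho, "On coding for real-time streaming under packet erasures," in *Proc. IEEE ISIT*, 2013.

[9] D. Leong and T. Ho, "Erasure coding for real-time streaming," arXiv:1207.3582, 2012.

[10] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

[11] S.-H. Lee, V. Y. F. Tan, and A. Khisti, "Exact moderate deviation asymptotics in streaming data transmission," arXiv:1604.06848, 2016.

[12] A. Badr, A. Khisti, W.-T. Tan, and J. Apostolopoulos, "Streaming codes with partial recovery over channels with burst and isolated erasures," *IEEE J. Sel. Topics Signal Process.*, vol. 9, no. 3, 2015.

[13] F. R. Kschischang and V. Sorokine, "On the trellis structure of block codes," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, 1995.
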